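# Truncated Importance Sampling at Long Horizons: A Limit Law for the Bias of Replaying Actor-Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Actor-Critic that replays old experience may weight its temporal differences by products of density ratios truncated at a level $b$. For a fixed trace decay $\beta$, the resulting bias vanishes with the distance $\varepsilon$ between the current and the older policy. We find the limit of this bias when $\varepsilon\to0$ and $\beta\to1$ together. We assume a finite irreducible state chain, a log-density with bounded Hessian, data from one older policy, and a Critic of bounded span whose additive constant has converged under the same weights. The mean update of Actor then tends to the policy gradient with one component, that along the change of the policy, multiplied by an explicit factor. The factor equals $1$ only if $(1-\beta)/\varepsilon^2\to\infty$. If $(1-\beta)/\varepsilon^2\to0$, it equals $\ln b/(2+\ln b)$, whatever the environment. We derive the factor for a general class of weights and construct bounded weights for which it is always $1$.

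## 1 Introduction

A controller that learns from stored experience has to account for the changes its policy has undergone since the experience was collected. Importance sampling does this exactly, but its weights are products of many density ratios and may be very large. Wawrzyński and Pacut [12, 13] proposed to truncate these products at a level $b$, in the updates of both Actor and Critic. They bounded the bias by a constant times $\varepsilon^2$, where $\varepsilon$ is the distance between the policy parameters.

Their constant grows like $(1-\beta)^{-4}$, where $\beta=\gamma\lambda$ is the decay of the trace. Yet $\beta$ is close to $1$ whenever rewards are much delayed or the control is frequent. This paper asks what the algorithm estimates in that case. Does a nearly fresh database still give nearly the right direction when the trace is long?

Related analyses fall into three groups. The first truncates single ratios. It includes Retrace [9] and V-trace [3], whose Critic evaluates an explicit intermediate policy; the effect on Actor is examined in [11]. The second group treats truncated products as a policy evaluation operator, which for action values need not be a contraction [2]. The third bounds the bias of replay by the age of the data, as in [14]. Truncation itself is analyzed in [5]. For single ratios, it is observed in [8] that a constant in the advantage produces a spurious drift once the weighted score has nonzero mean. A long-horizon form of that effect appears below. To our knowledge, none of these works determines the direction followed by Actor with truncated products at long horizons.

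We determine it for finite irreducible chains, smooth policies, and data from one older policy. Critic may have any architecture, provided that its span is bounded and its additive constant has converged. The results are as follows.

1. Truncation shortens the component of the natural gradient along the change of the policy by an explicit factor. For the longest traces the factor is $\ln b/(2+\ln b)$. Unless this component is zero, the bias vanishes if and only if $\varepsilon^2=o(1-\beta)$.
2. In the same limit, replay with *no* importance weights is unbiased. Thus a truncated correction can be worse than none.
3. For the longest traces, the update is an ascent direction for all rewards and all directions of policy change exactly when $\ln b>(\sqrt\chi-1)^2/(2\sqrt\chi)$. Here $\chi$ is the condition number of the Fisher matrix.
4. For every $b>1$ there is an increasing weight, bounded by $b$, that removes the limiting bias and keeps the $O(\varepsilon^2)$ guarantee for a fixed decay.

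## 2 Problem Formulation

We consider a Markov Decision Process with a finite state space, an arbitrary action space, and a bounded reward $r(s,a,s')$. Actions are drawn from a positive density $\pi(a;s,\theta)$, $\theta\in\mathbb R^n$. We assume that $\ln\pi$ is twice continuously differentiable in $\theta$ and that

$$\|\nabla_\theta^2\ln\pi(a;s,\theta)\|\le M\qquad\text{for all }a,s,\theta. \tag{1}$$

This is one of the regularity conditions of [13]. It holds for linear softmax policies with bounded features and for linear Gaussian policies with fixed covariance.

Fix the current parameter $\theta$. Its state chain has a transition matrix $P$, assumed irreducible, and a stationary distribution $\mu$. Let $E$ be the expectation under $\theta$, and $E_s$ the expectation over one transition from $s$. Let $\eta$ be the average reward. Let $v$ be the differential value function, defined by $\mu v=0$ and $E_sD=0$ for all $s$, where

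$$D=r-\eta+v(s')-v(s).$$

Denote

$$G=\nabla_\theta\ln\pi(a;s,\theta),\quad F_s=E_s[GG^{\top}],\quad g_s=E_s[GD],\quad F=\sum_s\mu(s)F_s,\quad g=\sum_s\mu(s)g_s .$$

The matrix $F$ is the Fisher information. The policy gradient theorem [7] states that $g=\nabla\eta(\theta)$.

### 2.1 Actor-Critic with Weighted Replay

The replayed data were generated with the parameter $\theta-\varepsilon h$, where $h$ is fixed and $\sigma^2=h^\top Fh>0$. Expectation over these data is denoted by $E^\varepsilon$. For a Critic $V$, a discount $\gamma\in[0,1)$ and $\lambda\in[0,1]$, put $\beta=\gamma\lambda$ and

$$\delta_k=r_k+\gamma V(s_{k+1})-V(s_k),\qquad \Pi_k=\prod_{j=0}^k\frac{\pi(a_j;s_j,\theta)}{\pi(a_j;s_j,\theta-\varepsilon h)} .$$

Given a weight function $\psi$, define

$$A(s)=\sum_{k\ge0}\beta^kE^\varepsilon\big[G_0\,\psi(\Pi_k)\,\delta_k\mid s_0=s\big],\qquad B(s)=\sum_{k\ge0}\beta^kE^\varepsilon\big[\psi(\Pi_k)\,\delta_k\mid s_0=s\big]. \tag{2}$$

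On average, replaying state $s$ moves Actor along $A(s)$ and Critic along $B(s)\nabla V(s)$. For $\psi(x)=\min\{x,b\}$, these are the means of the estimators of [13] applied to the Actor-Critic of [6]. The geometric stopping time used in [13] has been averaged out.

We call Critic *calibrated* if

$$\sum_sp(s)B(s)=0 \tag{3}$$

for the distribution $p$ from which replayed states are drawn. This says that the additive constant of $V$, such as the output bias of a network, is at equilibrium. Adding $c$ to $V$ subtracts $(1-\gamma)c$ from each $\delta_k$. Hence, for the weights below and small $\varepsilon$, every function on the states has exactly one calibrated shift. The reward per step implied by Critic is

$$m=(1-\gamma)\,\mu V .$$

### 2.2 The Long-Horizon Regime

Write $\nu=1-\beta$. We take a sequence $\varepsilon\to0$ and let $\gamma,\lambda,V,p$ vary along it, subject to three conditions.

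1. Critic is calibrated.
2. Its span, $\max V-\min V$, stays bounded.
3. We have $\nu\to0$ and, for some $\kappa\in[0,\infty]$,

$$\frac{\nu}{\varepsilon^2\sigma^2/2}\to\kappa(1+\kappa). \tag{4}$$

The denominator in (4) is, to leading order, the Kullback–Leibler divergence of the two policies per step. Condition 2 is the counterpart of the bounded temporal differences assumed in [13].

A weight $\psi\ge0$ will be called *admissible* if $\psi(1)=1$ and, for some $y_0\in(0,1)$,

$$\psi(x)=\int_{\mathbb R}x^{1-y}K(t)\,dt,\qquad y=y_0+it,\qquad |K(t)|\le\frac{\text{const}}{1+t^2}. \tag{5}$$

By Fourier inversion, (5) holds if $u\mapsto e^{-(1-y_0)u}\psi(e^u)$ is continuous, is $C^2$ apart from finitely many corners, and is integrable together with its first two derivatives. In particular, $\min\{x,b\}$ is admissible for $b\ge1$, with $y_0=1/2$.

## 3 Importance Sampling with Complex Exponents

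Representation (5) reduces (2) to weights that factor over time. We analyze those through a perturbed transition matrix, following the spectral method of Nagaev [10]. All $O(\cdot)$ terms are uniform in $t$ and along the sequence. Functions of the state carry the maximum norm.

By (1), $\ln\pi(a;s,\theta+x)\ge\ln\pi(a;s,\theta)+x\cdot G-M|x|^2/2$. Exponentiating and integrating gives

$$E_se^{x\cdot G}\le e^{M|x|^2/2}.$$

So $G$ has all exponential moments (compare [1] for location families). Jensen's inequality gives $x\cdot E_sG\le M|x|^2/2$ for all $x$, whence $E_sG=0$.

Let $\xi$ be the logarithm of a single density ratio, $\ell=h\cdot G$, and $\sigma_s^2=h^\top F_sh$. Then $|\xi-\varepsilon\ell|\le M|h|^2\varepsilon^2/2$. Expanding the identity $E_se^{-\xi}=1$, we obtain

$$E_s\xi=\tfrac12\varepsilon^2\sigma_s^2+O(\varepsilon^3),\qquad E_s\xi^2=\varepsilon^2\sigma_s^2+O(\varepsilon^3).$$

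Put $W=e^{-y\xi}$ and $\omega=\varepsilon|y|$, so that $\varepsilon=O(\omega)$. The Taylor remainder of order $j$ of $W$ is at most $|y\xi|^je^{|\xi|}$. Therefore, for $\omega\le1$,

$$\begin{aligned}
W&=1-\varepsilon y\ell+O(\omega^2)\quad\text{in }L^2,\\
E_sW&=1-\tfrac12\varepsilon^2\sigma_s^2\,y(1-y)+O(\omega^3),\\
E_s[GW]&=-\varepsilon yF_sh+O(\omega^2).
\end{aligned}\tag{6}$$

Define the matrix $Q$ by $(Qu)(s)=E_s[Wu(s')]$. Jensen's inequality gives $E_s|W|\le1$, so $I-\beta Q$ is invertible. For a bounded function $f$ of a transition, define $u_f$ and $\Phi_f$ by

$$((I-\beta Q)u_f)(s)=E_s[Wf],\qquad \Phi_f(s)=E_s\big[GW\,(f+\beta u_f(s'))\big]. \tag{7}$$

Let $A_f,B_f$ denote the sums (2) with $f$ in place of $\delta$. For a function $Z$ of the first $k+1$ transitions, a change of measure gives $E^\varepsilon[\Pi_k^{1-y}Z]=E[W_0\cdots W_kZ]$. By (5) and Fubini's theorem,

$$B_f=\int u_f\,K\,dt,\qquad A_f=\int\Phi_f\,K\,dt. \tag{8}$$

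We first treat small $\omega$. Let

$$\Delta=\nu+\tfrac12\varepsilon^2\sigma^2y(1-y),\qquad \Omega=\nu+\omega^2 .$$

Since $\operatorname{Re}y(1-y)\ge(1-y_0)|y|^2$ and $|1-y|=O(|y|)$, the ratio $|\Delta|/\Omega$ lies between two positive constants.

**Proposition 1.** *There is $\omega_0\in(0,1)$ such that, for $\omega,\nu\le\omega_0$, the solution of $(I-\beta Q)u=w$ satisfies*

$$u=c\mathbf 1+O(\|w\|),\qquad c=\frac{\mu w+O(\omega\|w\|)}{\Delta}.$$

*In particular, $\|(I-\beta Q)^{-1}\|=O(1/\Omega)$.*

*Proof.* Write $u=c\mathbf 1+\tilde u$ with $\mu\tilde u=0$, and let $q=\mathbf 1-\beta Q\mathbf 1$. By (6), we have $Q-P=O(\omega)$, $\|q\|=O(\Omega)$ and $\mu q=\Delta+O(\omega\Omega)$. The equation reads

$$(I-P)\tilde u=w-cq+(\beta Q-P)\tilde u. \tag{9}$$

By irreducibility, $I-P$ is invertible on vectors of $\mu$-mean zero. Also $\beta Q-P=O(\omega+\nu)$. For small $\omega_0$, therefore, $\|\tilde u\|=O(\|w\|+\Omega|c|)$.

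Multiply (9) by $\mu$. Since $\mu P\tilde u=0$, the last term becomes $\beta\mu(Q-P)\tilde u$. Thus

$$c\Delta=\mu w+O(\omega\|w\|+\omega\Omega|c|).$$

For small $\omega_0$ this implies $\Omega|c|=O(\|w\|)$. Substituting that bound into the last two estimates completes the proof. ∎

Let $\tilde V=V-\mu V$ and $\zeta=\tilde V-v$. Both are bounded. We split the temporal difference as

$$\delta=(\eta-m)+f,\qquad f=r-\eta+\gamma\tilde V(s')-\tilde V(s)=D+\zeta(s')-\zeta(s)+O(\nu), \tag{10}$$

where we used $1-\gamma\le\nu$. The subscript $1$ below refers to the constant function.

**Proposition 2.** *For $\omega,\nu\le\omega_0$ and $f$ as in (10),*

$$\begin{aligned}
u_1(s)&=\frac{1+O(\omega)}{\Delta}+O(1), &\Phi_1(s)&=-\frac{\varepsilon y}{\Delta}F_sh+O(1),\\
u_f(s)&=-\frac{\varepsilon y}{\Delta}\,h\cdot g+O(1), &\Phi_f(s)&=g_s+\frac{\varepsilon^2y^2}{\Delta}(h\cdot g)F_sh+O(\omega+\nu).
\end{aligned}$$

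*Proof.* For $u_1$, apply Proposition 1 to $w=Q\mathbf 1=\mathbf 1+O(\omega^2)$. The formula for $\Phi_1$ then follows from (7), the last line of (6), and $\omega^2/\Omega\le1$.

Next, (6), (10) and $E_sD=0$ give

$$E_s[Wf]=-\varepsilon y\,h\cdot g_s-((I-\beta Q)\zeta)(s)+O(\Omega).$$

Hence $u_f+\zeta$ solves the equation of Proposition 1 with $w(s)=-\varepsilon y\,h\cdot g_s+O(\Omega)$, a vector of norm $O(\omega+\nu)$. It follows that

$$u_f+\zeta=c\mathbf 1+O(\omega+\nu),\qquad c=-\frac{\varepsilon y}{\Delta}\,h\cdot g+O(1).$$

This proves the formula for $u_f$. It also shows that

$$f+\beta u_f(s')=D+\big(\beta c-\zeta(s)\big)+O(\omega+\nu).$$

Insert this into (7). The first term contributes $g_s+O(\omega)$. The second equals $-\varepsilon y\,h\cdot g/\Delta+O(1)$ and is multiplied by $E_s[GW]$. By (6), that product is $\varepsilon^2y^2(h\cdot g)F_sh/\Delta+O(\omega)$. ∎

Large $\omega$ needs a separate argument. When the score takes values in a lattice, as it may with finitely many actions, $I-\beta Q$ can be nearly singular far from $t=0$. Put $\vartheta=(\nu+\varepsilon^2)^{1/2}$.

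**Proposition 3.** *For any uniformly bounded sequence of functions $f$,*

$$\int_{\omega>\omega_0}\big(\vartheta\|u_f\|+\|\Phi_f\|\big)\,|K|\,dt\to0 .$$

*Proof.* The entries of $Q$ are bounded in modulus by those of the same matrix at $t=0$. The Neumann series and Proposition 1 at $t=0$ give $\|u_f\|=O(\vartheta^{-2})$ for all $t$.

We show that $\|\Phi_f\|=O(\vartheta^{-1})$ for all $t$. Let $n_s=E_s|W|\le1$ and $\tilde E_s[\,\cdot\,]=E_s[\,|W|\,\cdot\,]/n_s$. The chain defined by $\tilde E$ does not depend on $t$, and its transition matrix tends to $P$. Its stationary distribution $\tilde\mu$ is therefore bounded away from zero.

Put $Z=u_f(s')W/|W|$ and $w(s)=E_s[Wf]$. By (7), $u_f(s)-w(s)=\beta n_s\tilde E_sZ$, so $|\tilde E_sZ|\ge|u_f(s)-w(s)|$. By stationarity,

$$\sum_s\tilde\mu(s)\tilde E_s|Z-\tilde E_sZ|^2\le\sum_s\tilde\mu(s)\big(|u_f(s)|^2-|u_f(s)-w(s)|^2\big)\le2\|u_f\|\,\|w\|=O(\vartheta^{-2}).$$

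Now write

$$E_s[GWu_f(s')]=n_s\tilde E_s\big[G(Z-\tilde E_sZ)\big]+E_s[G|W|]\;\tilde E_sZ .$$

The first term is $O(\vartheta^{-1})$ by the Cauchy–Schwarz inequality. The second is $O(\varepsilon\vartheta^{-2})$ by (6) at $t=0$. Since $\varepsilon\le\vartheta$, the bound on $\Phi_f$ follows.

Substitute $t=\tau/\varepsilon$. For small $\varepsilon$, the integral in the statement is at most a constant times

$$\int_{|\tau|>\omega_0/2}\varepsilon\big(\vartheta\|u_f\|+\|\Phi_f\|\big)\frac{d\tau}{\tau^2}. \tag{11}$$

By the two bounds just proved, the integrand is $O(\tau^{-2})$.

For fixed $\tau$, the matrix $\beta Q$ tends to $Q_\tau$, where $(Q_\tau u)(s)=E_s[e^{-i\tau\ell}u(s')]$. The function $\det(I-Q_\tau)$ is entire, because $\ell$ has all exponential moments. It is nonzero for $0<\tau<\omega_0$, since there Proposition 1 bounds $(I-\beta Q)^{-1}$ along the sequence. Its zeros are thus isolated. At every other $\tau$, both $u_f$ and $\Phi_f$ stay bounded, so the integrand in (11) tends to zero. Dominated convergence completes the proof. ∎

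## 4 Experience Replay

We can now identify the direction that replay estimates. For an admissible $\psi$ and $\kappa<\infty$, define

$$I_-=\int_0^1\psi(x)\,x^{\kappa-1}dx,\qquad I_+=\int_1^\infty\psi(x)\,x^{-\kappa-2}dx .$$

Both are finite and positive by (5). Let

$$\bar y=\frac{(1+\kappa)I_--\kappa I_+}{I_-+I_+},\qquad \Lambda=2-2(1+2\kappa)\frac{I_-I_+}{I_-+I_+}. \tag{12}$$

For $\kappa=\infty$, put $\Lambda=0$.

**Proposition 4 (limit law).** *Under the assumptions of Section 2, for every admissible weight and every state $s$,*

$$A(s)\to g_s-\Lambda\,\frac{h\cdot g}{h^\top Fh}\,F_sh. \tag{13}$$

*If $\kappa<\infty$, then also $m=\eta-\bar y\,\varepsilon\,h\cdot g+o(\varepsilon)$.*

*Proof.* By (10) and (3),

$$A=A_f+(\eta-m)A_1,\qquad \eta-m=-\frac{pB_f}{pB_1}. \tag{14}$$

We have $\vartheta^2=O(\Omega)$ and $\omega/\Omega\le\Omega^{-1/2}$. By Proposition 2, the four functions $\vartheta^2u_1$, $\vartheta\Phi_1$, $\vartheta u_f$ and $\Phi_f$ are then uniformly bounded on $\{\omega\le\omega_0\}$. By Proposition 3, their integrals against $K$ over the complement tend to zero. We may therefore pass to the limit in (8) for each fixed $t$. Note that $\int K\,dt=\psi(1)=1$.

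Suppose first that $\kappa=\infty$. Then $\varepsilon/\vartheta\to0$ and $\Delta/\vartheta^2\to1$, so

$$\vartheta^2B_1(s)\to1,\qquad\vartheta B_f(s)\to0,\qquad\vartheta A_1(s)\to0,\qquad A_f(s)\to g_s .$$

By (14), $\eta-m=o(\vartheta)$ and $A(s)\to g_s$.

Suppose now that $\kappa<\infty$. Then $\vartheta$ is of the order of $\varepsilon$, and

$$\Delta/\varepsilon^2\to\tfrac12\sigma^2N(y),\qquad N(y)=\kappa(1+\kappa)+y(1-y)=(\kappa+y)(1+\kappa-y).$$

With $J_j=\int y^jK/N\,dt$ for $j=0,1,2$, Proposition 2 yields

$$\begin{aligned}
\varepsilon^2B_1(s)&\to\frac{2J_0}{\sigma^2}, &\varepsilon A_1(s)&\to-\frac{2J_1}{\sigma^2}F_sh,\\
\varepsilon B_f(s)&\to-\frac{2J_1}{\sigma^2}\,h\cdot g, &A_f(s)&\to g_s+\frac{2J_2}{\sigma^2}(h\cdot g)F_sh .
\end{aligned}\tag{15}$$

To evaluate $J_j$, insert (5) into the definitions of $I_\pm$:

$$I_+=\int\frac{K\,dt}{\kappa+y},\qquad I_-=\int\frac{K\,dt}{1+\kappa-y}.$$

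Partial fractions and the identity $y^2=\kappa(1+\kappa)+y-N(y)$ give

$$J_0=\frac{I_-+I_+}{1+2\kappa}>0,\qquad J_1=\bar yJ_0,\qquad J_2=\kappa(1+\kappa)J_0+J_1-1 .$$

By (14) and (15), $(\eta-m)/\varepsilon\to\bar y\,h\cdot g$, and

$$A(s)\to g_s+\frac{2(J_2-\bar yJ_1)}{\sigma^2}(h\cdot g)F_sh .$$

Finally, $J_2-\bar yJ_1=J_0N(\bar y)-1$, and

$$\kappa+\bar y=\frac{(1+2\kappa)I_-}{I_-+I_+},\qquad 1+\kappa-\bar y=\frac{(1+2\kappa)I_+}{I_-+I_+}.$$

Hence $2(J_2-\bar yJ_1)=-\Lambda$. ∎

Let $\bar A$ be the limit of $\sum_s\mu(s)A(s)$. Averaging over the stationary distribution of the older policy gives the same limit. By (13),

$$\bar A=g-\Lambda\,\frac{h\cdot g}{h^\top Fh}\,Fh. \tag{16}$$

If $F$ is invertible, $F^{-1}\bar A$ is the natural gradient $F^{-1}g$ with its component along $h$ multiplied by $1-\Lambda$. Components are taken in the Fisher inner product, and those orthogonal to $h$ are unchanged. The affected direction is the one in which the policy has recently been moving.

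The proof also shows how a small distance produces a large error. For finite $\kappa$, Critic reports the average reward of the policy $\theta-\bar y\varepsilon h$, which differs from $\eta$ by only $O(\varepsilon)$. But the first action affects the weights of all later temporal differences, so Actor amplifies a constant error by a factor of order $1/\varepsilon$.

The two extreme weights are not admissible, and they do not have this defect.

**Proposition 5.** *Under the assumptions of Section 2, if $\psi(x)=x$ or $\psi\equiv1$, then $A(s)\to g_s$.*

*Proof.* For $\psi(x)=x$, we have $((I-\beta P)B)(s)=E_s\delta$ and $A(s)=E_s[G(\delta+\beta B(s'))]$. By (10),

$$E_s\delta=(\eta-m)-((I-\beta P)\zeta)(s)+O(\nu).$$

Irreducibility gives $(I-\beta P)^{-1}w=\nu^{-1}(\mu w)\mathbf 1+O(\|w\|)$. Hence $B=c\mathbf 1-\zeta+O(\nu)$ with $c=(\eta-m)/\nu+O(1)$. Calibration forces $c=O(1)$, so $\eta-m=O(\nu)$. Thus

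$$\delta+\beta B(s')=D+\big(\beta c-\zeta(s)\big)+O(\nu),$$

and the claim follows from $E_sG=0$.

For $\psi\equiv1$, repeat the argument with the $P,\mu,\eta,v,D$ of the older policy, which converge to those of $\theta$. The mean of $G$ is now $O(\varepsilon)$ rather than zero, and it multiplies the bounded term $\beta c-\zeta(s)$. ∎

## 5 Study of Particular Weights

We begin with the weight of [13].

**Proposition 6.** *Under the assumptions of Section 2, let $\psi(x)=\min\{x,b\}$ with $b\ge1$, and let $\kappa<\infty$. Then*

$$\bar y=\frac{\kappa}{(1+2\kappa)b^\kappa-1},\qquad\Lambda=\frac{2\bar y}{1+\kappa}>0,$$

*where $\bar y=1/(2+\ln b)$ for $\kappa=0$. No admissible weight with $\psi(x)\le\min\{x,b\}$ has a smaller $\Lambda$.*

*Proof.* We have $I_-=1/(1+\kappa)$ and

$$I_+=\frac{1-b^{-\kappa}}{\kappa}+\frac{b^{-\kappa}}{1+\kappa},$$

which is read as $1+\ln b$ for $\kappa=0$. Substitution in (12) gives $\bar y$. The formula for $\Lambda$ follows from $\Lambda=2-2I_-(1+\kappa-\bar y)$. The last claim holds because $\Lambda$ decreases in both $I_-$ and $I_+$. ∎

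Any sequence has a subsequence along which (4) holds. So if $h\cdot g\ne0$, the truncated update is asymptotically unbiased exactly when $\nu/\varepsilon^2\to\infty$. For comparison, the bound of [13] tends to zero when $\nu^4/\varepsilon^2\to\infty$. The table evaluates the factor $1-\Lambda$.

| Limit in (4) | $b=1$ | $b=2$ | $b=10$ | $b=100$ |
|---|---|---|---|---|
| $0$ ($\kappa=0$) | 0 | 0.257 | 0.535 | 0.697 |
| $3/4$ ($\kappa=1/2$) | 0.333 | 0.635 | 0.875 | 0.965 |
| $2$ ($\kappa=1$) | 0.500 | 0.800 | 0.966 | 0.997 |

Suppressing large products more firmly can reverse the affected component. Take $\psi(x)=\min\{x,b^{1+\alpha}x^{-\alpha}\}$ with $\alpha>0$, and let $\kappa=0$. Then $I_-=1$ and $I_+=\ln b+1/(1+\alpha)$. The factor $1-\Lambda=(I_+-1)/(I_++1)$ is negative whenever $\ln b<\alpha/(1+\alpha)$.

Ordinary truncation can also give a descent direction, because the projection in (16) is oblique in the Euclidean metric.

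**Proposition 7.** *Under the assumptions of Section 2, let $\psi(x)=\min\{x,b\}$ with $b\ge1$, let $\kappa=0$, and let $F$ be positive definite with condition number $\chi$. Then $g\cdot\bar A>0$ for every $h\neq0$ and every bounded reward with $g\ne0$ if and only if*

$$\ln b>\frac{(\sqrt\chi-1)^2}{2\sqrt\chi}.$$

*If the opposite strict inequality holds, some $h$ and some bounded reward give $g\cdot\bar A<0$.*

*Proof.* Every vector occurs as $g$. Indeed, bounded rewards with $E_sr=0$ have $\eta=0$, $v=0$ and $g=\sum_s\mu(s)E_s[Gr]$. These vectors form a linear subspace. If $x$ is orthogonal to it, then $x\cdot G=0$ almost surely, so $x=0$.

The maximum of $(g\cdot h)(g\cdot Fh)$ over unit vectors $g$ is $(h^\top Fh+|h|\,|Fh|)/2$. The Kantorovich inequality [4] states that

$$\max_{h\ne0}\frac{|h|\,|Fh|}{h^\top Fh}=\frac{1+\chi}{2\sqrt\chi}.$$

By (16), the minimum of $g\cdot\bar A$ over $h$ and unit $g$ is therefore

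$$1-\Lambda\,\frac{(1+\sqrt\chi)^2}{4\sqrt\chi}.$$

It remains to substitute $\Lambda=2/(2+\ln b)$. ∎

For $\chi=100$ the threshold is $b\approx57$, and for $\chi=10^4$ it exceeds $e^{49}$. This is a worst case over $h$. For $h$ parallel to $g$, we have $g\cdot\bar A=(1-\Lambda)|g|^2\ge0$.

Formula (12) also suggests a remedy. The limiting bias disappears when $1/I_-+1/I_+=1+2\kappa$. What is removed from large products can thus be offset by raising small ones. A single weight achieves this for all $\kappa$.

**Proposition 8.** *Let $b>1$, and let $z\in(0,1)$ solve $z+1/z=3+1/(b-1)$. Define*

$$\psi_b(x)=\begin{cases}\dfrac{x^z+z\,x^{1/z}}{1+z},&x\le1,\\[2mm] b-(b-1)\,x^{-1/(b-1)},&x\ge1.\end{cases}$$

*This weight is admissible, increasing and bounded by $b$. It has two further properties.*

*(i) Under the assumptions of Section 2, $A(s)\to g_s$ for every $\kappa\in[0,\infty]$.*

*(ii) For fixed $\beta<1$ and uniformly bounded temporal differences, $A$ and $B$ differ from their on-policy values by $O(\varepsilon^2)$.*

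*Proof.* Monotonicity and the bound are immediate. Admissibility holds with any $y_0\in(1-z,1)$.

(i) The case $\kappa=\infty$ is covered by Proposition 4. For $\kappa<\infty$, put $c=z+1/z-1=2+1/(b-1)$. Integration gives

$$I_-=\frac{\kappa+c}{\kappa^2+(c+1)\kappa+1},\qquad I_+=\frac{\kappa+c}{(\kappa+1)(\kappa+c-1)}.$$

Therefore

$$\frac1{I_-}+\frac1{I_+}=\frac{2\kappa^2+(2c+1)\kappa+c}{\kappa+c}=1+2\kappa,$$

and $\Lambda=0$.

(ii) The on-policy values are those given by $\psi(x)=x$. Both branches of $\psi_b$ have value $1$ and derivative $1$ at $x=1$. Together with boundedness, this gives

$$|\psi_b(x)-x|\le\text{const}\cdot(1+x)(\ln x)^2\qquad\text{for all }x>0 .$$

The difference in question is thus at most a constant times

$$\sum_{k\ge0}\beta^k\,(E^\varepsilon+E)\big[(1+|G_0|)(\ln\Pi_k)^2\big].$$

Under both laws, $G_0$ and each $\xi_j/\varepsilon$ have bounded fourth moments. By the Cauchy–Schwarz and Minkowski inequalities, the sum is $O\big(\varepsilon^2\sum_k\beta^k(k+1)^2\big)=O(\varepsilon^2)$. ∎

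For example, $b=4$ gives $\psi_4(x)=(3x^{1/3}+x^3)/4$ for $x\le1$ and $\psi_4(x)=4-3x^{-1/3}$ for $x\ge1$.

## 6 Conclusions

We determined the mean direction of a replaying Actor-Critic when the policy change is small and the trace is long. Unless the change per step, measured by Kullback–Leibler divergence, is negligible against $1-\beta$, truncation of products distorts the gradient along the direction of that change. The size of the distortion depends only on the truncation level and on the ratio of these two quantities. A bounded weight that also raises small products removes it.

The results concern mean updates at a fixed current policy, with one older policy generating each replayed trajectory. Bounded span of Critic is an assumption, which we have not derived from its learning dynamics. The variance of the updates at long horizons and the convergence of the whole learning process are not analyzed here.
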